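\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,microtype}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ov}{\mathrm{Ov}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\wtO}{\widetilde{O}}
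\newcommand{\Phat}{\widehat{P}}
\newcommand{\qhat}{\widehat{q}}
\newcommand{\qtil}{\widetilde{q}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\rbar}{\overline{r}}
\newcommand{\rhobar}{\overline{\rho}}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Optimal Agnostic Density Estimation with an ERM Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In agnostic density estimation, a learner sees samples from an arbitrary
distribution and must come within a constant factor of the best model in a
class, in total variation distance.  The best possible factor is $2$, or $3$
if the output must belong to the class.  The known general algorithms with
factor $2$ go through the models one by one, and the classical estimator
with factor $3$ solves a min--max problem over triples of models.  We show
that both factors can be attained by a learner whose only access to the
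class is a weighted empirical risk minimization (ERM) oracle that fits a
single model.  For a class of pseudo-dimension $d$ with densities at most
$e^B$, our algorithm draws $\wtO(d/\varepsilon^2)$ samples, which is optimal
up to logarithmic factors, and makes $\poly(d,B,1/\varepsilon)$ oracle
calls, where $\varepsilon$ is the additive error.  A maximum likelihood
oracle cannot take the place of the ERM oracle: with it, every constant
factor needs exponentially many calls.  As an application, we obtain a
polynomial-time estimator with factor $2$ for dyadic histograms in any fixed
dimension.  The algorithm carries the hybrid-learning approach to
multi-group learning of Okoroafor (2026) over to unsupervised learning.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that a generative model is fitted to a log of network traffic.  A
few percent of the records are garbage, and the others follow a law that no
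model in the class reproduces exactly.  Maximum likelihood can fail badly
here, because one garbage record can veto the best model.  There are
estimators that do not fail, but they play the models off against one
another, and a class with a thousand parameters has too many models for
that.

Agnostic density estimation \citep{yatracos,devroye} makes the goal precise.
A learner is given a class $\cQ$ of densities, called \emph{models}, and
independent samples from an unknown distribution $P$, about which nothing is
assumed.  It must output a density $\qhat$ with
\begin{equation}
  \label{eq:goal}
  \TV(P,\qhat)\ \le\ c\cdot\opt+\varepsilon,
  \qquad \opt=\inf_{q\in\cQ}\TV(P,q),
\end{equation}
where $\TV$ is the total variation distance.  The learner is \emph{proper}
if $\qhat\in\cQ$.

Such a learner is judged on three counts.  One is the \emph{factor} $c$,
which cannot be below $2$ in general \citep{chan}, or below $3$ for proper
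learners \citep{bkm}.  Another is the \emph{number of samples}.  The last is
its \emph{access to the class}.  In supervised learning, the usual standard
is polynomially many calls to an oracle for empirical risk minimization
(ERM), which fits one member of the class to weighted data.

The first two counts are well understood for a class of $n$ models.
\citet{bkm} attained the factor $2$, and \citet{bbekm} did so with nearly
optimal sample size.  Recently, \citet{kst} and \citet{aamand} attained it
with $O(\log(n/\delta)/\varepsilon^2)$ samples, in time that does not depend
on the domain and can be nearly linear in $n$.  These algorithms examine
every model.  As \citet{bbekm} remark, this is unavoidable unless the class
comes with some structure.  For a class with $d$ parameters it means time
exponential in $d$, even if fitting a single model is easy.  The minimum
distance estimator of \citet{yatracos} applies to infinite classes and has
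factor $3$, but it minimizes over one model a maximum over pairs of models.
The third count therefore raises the following questions.
\begin{enumerate}[label=(\arabic*),leftmargin=2em]
\item \emph{Does agnostic density estimation reduce to ERM, with no loss in
  the factor or in the rate?}
\item \emph{Does it still do so when the output must be a model?}
\item \emph{Would an oracle for maximum likelihood be enough?}
\end{enumerate}
The answers are yes, yes, and no.

\subsection{Main results}
\label{sec:results}

Throughout, the models are probability densities with respect to a
probability measure $\nu$ on $\cX$, with values in $[0,e^B]$ for some
$B\ge1$.  The parameter $B$ plays the role of a bit length.  For example,
every class on $\{0,1\}^b$ satisfies the assumption with $B=b$ and $\nu$
uniform.  The \emph{pseudo-dimension} of $\cQ$ is the VC dimension of the
classifiers $(x,u)\mapsto\one\{q(x)\ge u\}$, $q\in\cQ$, and $d\ge1$ is a
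known upper bound on it.  For a class of $n\ge2$ models one can take
$d=\log_2n$.

Our oracle is weighted ERM for these classifiers.  Given triples
$(x_i,u_i,w_i)$, it returns a model maximizing
$\sum_iw_i\one\{q(x_i)\ge u_i\}$, and we can evaluate and sample the models
that it returns (Definition~\ref{def:erm}).  The notation $\wtO$ hides
factors polylogarithmic in $d$, $B$, $1/\varepsilon$, and $\log(1/\delta)$.

\begin{theorem}[Optimal density estimation with an ERM oracle]
\label{thm:main}
Let $\varepsilon,\delta\in(0,1)$.  There is an algorithm that draws
$\wtO((d+\log(1/\delta))/\varepsilon^2)$ samples from $P$ and uses
$\poly(d,B,1/\varepsilon,\log(1/\delta))$ weighted ERM calls, evaluations of
returned models, draws from them, and arithmetic operations.  For every $P$,
with probability at least $1-\delta$, it outputs both of the following.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
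\item \emph{An improper estimate:} a density $\qhat$ with
  $\TV(P,\qhat)\le2\,\opt+\varepsilon$.
\item \emph{A proper estimate:} a model $\qtil\in\cQ$ with
  $\TV(P,\qtil)\le3\,\opt+\varepsilon$.
\end{enumerate}
\end{theorem}

Known lower bounds, which allow unlimited computation, show that the
guarantees are tight.  The factors $2$ and $3$ cannot be improved even for
two models \citep{chan,bkm}.  The class of all distributions on $d\ge2$
points has pseudo-dimension at most $d$ and needs
$\Omega((d+\log(1/\delta))/\varepsilon^2)$ samples \citep[see][]{canonne}.
For a class of $n$ models, the number of models that our algorithm ever sees
is polynomial in $\log n$.  The improper estimate can be sampled exactly,
and evaluated up to its normalizing constant, without further oracle calls
(Remark~\ref{rem:output}).

A \emph{weighted maximum likelihood oracle} receives points $x_i$ with
weights $w_i>0$ and returns a model maximizing $\sum_iw_i\log q(x_i)$.  It
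is the most familiar way to fit a density, but it is too weak
for~\eqref{eq:goal}.

\begin{lemma}[Maximum likelihood is not enough]
\label{lem:mle}
For every $c\ge1$ and all integers $d,m\ge1$, there is a family of classes
of pseudo-dimension at most $d+2$, on a common domain of size $O(c^2m^2)$,
with the following property.  Suppose that a learner draws at most $m$
samples and accesses the class only through at most
$\frac1{10}e^{d/(202c)}$ weighted maximum likelihood calls.  Then for some
class in the family and some $P$, its output has
$\TV(P,\qhat)>c\cdot\opt+1/4$ with probability at least $1/2$.
\end{lemma}

Whenever weighted ERM can be solved efficiently, Theorem~\ref{thm:main}
gives an efficient estimator.  Here is one case.  A \emph{dyadic histogram}
on $\{0,\ldots,2^b-1\}^D$ is constant on each cell of a partition obtained
by repeatedly halving a box along some coordinate.

\begin{corollary}[Dyadic histograms]
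\label{cor:hist}
For the class of dyadic histograms with at most $k$ cells, both guarantees
of Theorem~\ref{thm:main} can be attained without an oracle, with
$\wtO((k+\log(1/\delta))/\varepsilon^2)$ samples and in time
$(b+1)^D\,\poly(k,b,D,1/\varepsilon,\log(1/\delta))$.  Here $\wtO$ also
hides factors polylogarithmic in $k$, $b$, and $D$.
\end{corollary}

\subsection{Related work}
\label{sec:related}

\paragraph{Hypothesis selection.}
\citet{bkm} observed that the factor $2$ follows once the estimate is nearly
as close to the best model as $P$ is.  They obtained such estimates from
barycenters in total variation and from tests given by minimax duality.  Our
voting rule is an explicit form of that construction, and we claim no
novelty for the game that it defines on an explicit list of models.  For
such lists, \citet{kst} and \citet{aamand} give fast improper algorithms,
and \citet{abs} and \citet{zou} give proper ones in nearly linear time, the
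latter using weighted medians.  \citet{bkm} also asked about infinite
classes whose Yatracos sets $\{q>q'\}$ have finite VC dimension.  That
dimension is at least the pseudo-dimension, as one sees by comparing two
models that realize complementary patterns.  Theorem~\ref{thm:main} thus
covers these classes when their densities are bounded.  To our knowledge, no
earlier algorithm attains the factor $2$ for general classes with
polynomially many ERM calls, at any polynomial sample size.

\paragraph{Efficient robust estimation.}
For piecewise polynomials on the line, \citet{hao} approach the factor $2$
in nearly linear time.  For multidimensional histograms, the algorithm of
\citet{dls} is much faster than ours and has a larger factor.  In Hellinger
distance, the $\rho$-estimators of \citet{bbs} have a constant factor.
\citet{rohatgi} point out that their min--max form makes them impractical,
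and prove conditional hardness for a class on which maximum likelihood is
easy.  Lemma~\ref{lem:mle} is an elementary black-box statement in the same
spirit.  The closest oracle-efficient results concern Boolean
classification.  \citet{blanc} and \citet{klivans} attain the optimal error
under adversarial noise with an ERM oracle, and they allow adaptive
corruptions of the sample, which we do not.

\paragraph{Hybrid learning and multi-group learning.}
Online learning with an optimization oracle is intractable against a full
adversary \citep{hazankoren}.  In the hybrid setting of \citet{lazaric},
only the feedback is adversarial and the inputs are independent.
\citet{buzaglo} proved that Gaussian follow-the-perturbed-leader then has
nearly optimal regret, and \citet{okoA} gave the high-probability bound that
we use.  Our starting point is the multi-group algorithm of \citet{okoB},
which builds on a game of \citet{deng}.  It runs the hybrid learner as the
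opponent in a game with one sample per round, encodes payoffs by random
symbols, cancels the opponent's payoff by a vote among oracle outputs, and
averages the rounds.  We keep all four steps.  What is new here is an
encoding for many-valued outputs and a way to handle payoffs that are not
averages over any fixed distribution.

\paragraph{Other tools.}
Our encoding combines random signs \citep{ams} with the dyadic decomposition
used for range queries on data streams \citep{cormode}.  Splitting a payoff
between two copies of a player is a form of Lagrangian decomposition
\citep{guignard}.  Computing the projections of an online algorithm with an
optimization oracle goes back to \citet{kkl}, and we do it by the method of
\citet{frankwolfe}.

\subsection{Technical overview}
\label{sec:overview}

\paragraph{The game.}
An opponent proposes a distribution $\pi$ over models.  The learner answers
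with the function $r$ whose value at $x$ is an upper $\tau$-quantile of
$q(x)$ under $q\sim\pi$.  Let $f_q$ be the indicator of $\{q>r\}$, with ties
split suitably.  When $r$ has mass one, the payoff
\[
  Pf_q-\int rf_q\,d\nu
\]
is at least $\TV(r,q)-\TV(P,q)$.  The average of $f_q(x)$ under $\pi$ is
$\tau$ at every $x$, so the opponent's average payoff is zero, whatever $P$
is.  If the opponent has small regret, then the average of the answers is
nearly as close to the best model as $P$ is, which gives the factor $2$.

\paragraph{Obstacles.}
Solving this game on one fixed sample calls for uniform convergence over
votes of about $\varepsilon^{-2}$ models, and the standard bound for that is
$d/\varepsilon^4$ samples.  A hybrid learner that spends one fresh sample
per round avoids this, but two things prevent us from applying one directly.
First, a density takes about $K=B/\varepsilon$ relevant values.  Guessing
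the value with a uniform symbol, as one does for the four outputs of a
group--hypothesis pair, would multiply the sample size by a power of $K$.
Second, the payoff contains an integral against $r$.  This measure changes
on every round and need not lie near the data, and its importance weights
against $\nu$ can be as large as $e^B$.

\paragraph{Hashing the thresholds.}
The test $f_q(x)$ is a threshold on $q(x)$, and a threshold is a disjoint
union of dyadic intervals, at most one of each length.  Our symbol consists
of a random length and a random sign for each interval.  A model outputs the
sign of the interval that contains its value, and the feedback is the sign
of the interval that belongs to the threshold.  The product of the two is an
unbiased encoding, at a cost of only $\log K$ (Lemma~\ref{lem:encoding}).

\paragraph{A second player.}
We split the payoff between two opponents.  The \emph{data player} is the
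hybrid learner, and it receives $Pf_q$.  The \emph{model player} receives
the integral.  It needs no fresh data, so it can take polynomially many
steps per round, and gradient ascent in a Hilbert space is good enough.  The
vote is taken from the model player's distribution.  If the two players
disagree, the vote no longer cancels the data player's payoff, and the error
at $x$ is at most the largest gap between their distribution functions for
$q(x)$.

We charge for this gap by a transfer from the data player to the model
player, computed on a fixed reference sample.  The transfer cancels when the
two payoffs of any one model are added.  The data player can pay it, because
draws from the reference sample are independent inputs.  Finally, the gap is
Lipschitz in the two distributions, which the vote is not.  Hence
$\wtO(d/\varepsilon^2)$ reference points estimate it uniformly
(Lemma~\ref{lem:gap}), however often they are reused.

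\section{Preliminaries}
\label{sec:prelims}

We write $Pf=\int f\,dP$ and $[K]=\{1,\ldots,K\}$.  Unmarked integrals are
with respect to $\nu$, and $C$ is an absolute constant that may change from
line to line.  To avoid questions of measurability, we take $\cQ$ to be
countable in the upper bounds.

\paragraph{Overlap.}
For nonnegative integrable functions, let $\Ov(g,g')=\int\min\{g,g'\}$.  Let
$\Ov(P,g)=\Ov(p,g)$, where $p$ is the density of the part of $P$ that is
absolutely continuous with respect to $\nu$.  Between probability
distributions, $\TV=1-\Ov$.  In each argument, the overlap is nondecreasing,
concave, and $1$-Lipschitz in $L_1(\nu)$.

\paragraph{Oracles.}

\begin{definition}[Weighted ERM oracle]
\label{def:erm}
A \emph{weighted ERM oracle} for $\cQ$ takes a finite list of triples
$(x_i,u_i,w_i)\in\cX\times(0,\infty)\times\R$ and returns a model that
maximizes $\sum_iw_i\one\{q(x_i)\ge u_i\}$.  Ties may be broken in any way
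that depends only on the list and on independent randomness.  A returned
model $q$ can be evaluated at any point, and one can draw from $q\,d\nu$.
\end{definition}

\paragraph{Levels.}
Fix an accuracy $\alpha\in(0,1/2]$.  Let $v_0=0$ and
$v_j=\alpha(1+\alpha)^{j-1}$ for $j\ge1$.  Let $L$ be the least integer such
that $K=2^L-1$ has $v_K\ge e^B$.  Then
$1/\alpha\le K\le C(B+\log(1/\alpha))/\alpha$.  The \emph{level} of a model
at $x$ is $j_q(x)=\max\{j\le K:v_j\le q(x)\}$, and its rounding is
$q\dn(x)=v_{j_q(x)}$.  Since $0\le q-q\dn\le\alpha+\alpha q$,
\begin{equation}
  \label{eq:round}
  \Ov(P,q\dn)\ge\Ov(P,q)-2\alpha .
\end{equation}
For $0\le j\le K+1$ and a distribution $\mu$ over models, let
\[
  a_q(x,j)=\one\{j_q(x)\ge j\},\qquad S_\mu(x,j)=\E_{q\sim\mu}\,a_q(x,j).
\]
Both equal $1$ at $j=0$ and $0$ at $j=K+1$.  For $j\in[K]$ we have
$a_q(x,j)=\one\{q(x)\ge v_j\}$, so one oracle call maximizes any finite
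linear combination of the values of $a_q$.  By the Sauer--Shelah lemma, for
any $n$ points,
\begin{equation}
  \label{eq:sauer}
  \bigl|\{(j_q(x_1),\ldots,j_q(x_n)):q\in\cQ\}\bigr|\le(nK+1)^d,
\end{equation}
and the left side is also at most $(enK/d)^d$ when $n\ge d$.  A
\emph{committee} $\pi$ is the uniform distribution on a finite list of
models.  Its mixture density is $w_\pi=\E_{q\sim\pi}\,q$.

\paragraph{Hybrid online learning.}
Let $\cF$ be a class of $\pm1$-valued functions.  On each round $t\le T$, an
input $U_t$ is drawn from a fixed distribution, independently of the past.
An environment then picks a feedback $Z_t\in[-1,1]$ from $U_t$, the past,
and its own randomness.  \emph{Gaussian follow-the-perturbed-leader} plays
the law $\mu_t$ of the maximizer of
\[
  \sum_{t'<t}\bigl(Z_{t'}+4\sqrt{\log(2T)}\,G_{t'}\bigr)F(U_{t'})
\]
that an ERM oracle for $\cF$ returns, where the $G_{t'}$ are fresh standard
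Gaussians.  The past determines $\mu_t$, so the environment's randomness may
include independent draws from it.

\begin{theorem}[{\citealp[Theorem~2.5]{okoA}, building on \citealp{buzaglo}}]
\label{thm:hybrid}
If $\cF$ has VC dimension at most $d_\cF$, where $d_\cF\ge1$, then for every
input distribution, environment, and $\zeta\in(0,1)$, with probability at
least $1-\zeta$,
\[
  \sup_{F\in\cF}\sum_{t=1}^TZ_t\bigl(F(U_t)-\E_{F'\sim\mu_t}F'(U_t)\bigr)
  \le C\log^2(2T)\sqrt{T\bigl(d_\cF\log(eT)+\log(1/\zeta)\bigr)} .
\]
\end{theorem}

\section{Oracle-efficient density estimation}
\label{sec:upper}

We now prove Theorem~\ref{thm:main}(a).  We first define the vote, the
transfer, and the encoding, and then state the algorithm.  The two players
are treated in Sections~\ref{sec:data} and~\ref{sec:model}, and
Appendix~\ref{app:upper} contains the longer arguments.

\paragraph{The voting rule.}
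Let $\pi$ be a committee and $\tau\in[\alpha,1]$.  At a point $x$, let $I$
be the largest level with $S_\pi(x,I)\ge\tau$, so that $I\le K$ and
$S_\pi(x,I+1)<\tau$.  Let $\kappa(x,\cdot)$ be the distribution on
$\{I,I+1\}$ under which $S_\pi(x,\cdot)$ has mean $\tau$.  The \emph{vote}
of $(\pi,\tau)$ and its \emph{tests} are
\begin{equation}
  \label{eq:vote}
  r(x)=v_I,\qquad f_q(x)=\sum_j\kappa(x,j)\,a_q(x,j)\quad(q\in\cQ).
\end{equation}

\begin{lemma}[Quantile vote]
\label{lem:vote}
At every $x$, $\E_{q\sim\pi}f_q(x)=\tau$ and $r(x)\le w_\pi(x)/\alpha$.  For
every model $q$,
\[
  \Ov(P,q\dn)-\Ov(r,q\dn)\le Pf_q-\int rf_q .
\]
\end{lemma}

\begin{proof}
The first claim is the definition of $\kappa$, and the second follows from
$w_\pi(x)\ge v_IS_\pi(x,I)\ge\alpha r(x)$.  The test $f_q$ takes values in
$[0,1]$.  It equals $1$ where $q\dn>r$ and $0$ where $q\dn<r$.  Hence
$\min\{r,q\dn\}=f_qr+(1-f_q)q\dn$, whereas
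$\min\{p,q\dn\}\le f_qp+(1-f_q)q\dn$.  Subtract, integrate, and use
$\int f_qp\le Pf_q$.
\end{proof}

\paragraph{The transfer.}
The algorithm draws a \emph{reference sample} $Y_1,\ldots,Y_m$ from $P$,
with empirical distribution $\Phat$.  For committees $\mu$ and $\pi$, define
the \emph{gap}
\[
  \Delta_{\mu,\pi}(x)=\max_{0\le j\le K+1}\bigl(S_\mu(x,j)-S_\pi(x,j)\bigr)
  \in[0,1],
\]
and let the \emph{gap level} $\gamma(x)$ be the least maximizer.  The
\emph{transfer} of a model $q$ is
\begin{equation}
  \label{eq:transfer}
  \beta_q=\frac1m\sum_{k=1}^m(a_q-S_\pi)\bigl(Y_k,\gamma(Y_k)\bigr).
\end{equation}

\paragraph{The encoding.}
A \emph{symbol} is a pair $A=(\ell,\sigma)$, where
$\ell\in\{0,\ldots,L-1\}$ and $\sigma:\{0,\ldots,K\}\to\{-1,+1\}$.  Let
\[
  F_q(x,A)=\sigma\bigl(\lfloor j_q(x)/2^\ell\rfloor\bigr),
  \qquad \cF=\{F_q:q\in\cQ\}.
\]
For a level $J\in\{0,\ldots,K+1\}$, let
$z(J,A)=\sigma(\lfloor(J-1)/2^\ell\rfloor+1)$ if $J\ge1$ and
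$\lfloor(J-1)/2^\ell\rfloor$ is even, and let $z(J,A)=0$ otherwise.

\begin{lemma}[Unbiased encoding of thresholds]
\label{lem:encoding}
For a uniformly random symbol $A$ and all $q,q',x,J$,
\[
  \E_A\bigl[z(J,A)\bigl(F_q(x,A)-F_{q'}(x,A)\bigr)\bigr]
  =\frac{a_q(x,J)-a_{q'}(x,J)}L .
\]
The class $\cF$ has VC dimension at most $CdL$, and weighted ERM over $\cF$
takes one call to the oracle for $\cQ$.
\end{lemma}

\begin{proof}
Both sides vanish at $J=0$.  For $J\ge1$, write $j=j_q(x)$ and $h=J-1$,
which are $L$-bit numbers.  Given $\ell$, the mean of $z(J,A)F_q(x,A)$ over
$\sigma$ is $1$ if $\lfloor h/2^\ell\rfloor$ is even and
$\lfloor j/2^\ell\rfloor=\lfloor h/2^\ell\rfloor+1$, and is $0$ otherwise.
The condition says that $\ell$ is the highest bit in which $j$ and $h$
differ, and that $j$ has a one there.  It holds for exactly one $\ell$ if
$j\ge J$ and for none otherwise.  This proves the identity.

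If $\cF$ shatters $n\ge d$ points, then $2^n\le(enK/d)^d$.  Thus
$n/d\le L+\log_2(en/d)$, and so $n\le CdL$.  Finally,
\[
  F_q(x,A)=\sigma(0)+\sum_{j=1}^K
  \Bigl(\sigma\bigl(\lfloor j/2^\ell\rfloor\bigr)
  -\sigma\bigl(\lfloor(j-1)/2^\ell\rfloor\bigr)\Bigr)a_q(x,j)
\]
is affine in the values of $a_q$.
\end{proof}

Since the oracle returns a model, we regard the distribution $\mu_t$ of the
hybrid learner over $\cF$ as a distribution over $\cQ$.
Algorithm~\ref{alg:main} runs this learner as the data player.  The model
player is the subroutine \textsc{Balance} of Section~\ref{sec:model}.  We
attach the indices $t,i$ to the objects of~\eqref{eq:vote}
and~\eqref{eq:transfer} that are defined by $\mu=\muhat_t$,
$\pi=\pi_{t,i}$, and $\tau=\tau_{t,i}$.

\begin{algorithm}[t]
\caption{$\textsc{QuantileVote}(\alpha,\delta)$: density estimation with an
  ERM oracle}
\label{alg:main}
\begin{algorithmic}[1]
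\Require sizes $m,T,M$ (Appendix~\ref{app:upper}); weighted ERM oracle for
  $\cQ$
\State draw the reference sample $Y_1,\ldots,Y_m$ from $P$
\State let the data player be Gaussian follow-the-perturbed-leader over
  $\cF$
\For{$t=1,\ldots,T$}
  \State form the committee $\muhat_t$ from $M$ independent draws from
    $\mu_t$
  \State $(\pi_{t,i},\tau_{t,i})_{i\le N}\gets\textsc{Balance}(\muhat_t)$
    \Comment{no fresh data}
  \State draw a uniform sign $s_t$; draw $X_t\sim P$ if $s_t=+1$, and
    $X_t\sim\Phat$ if $s_t=-1$
  \State draw $i$ uniformly from $[N]$
  \State draw $J_t\sim\kappa_{t,i}(X_t,\cdot)$ if $s_t=+1$, and set
    $J_t=\gamma_{t,i}(X_t)$ if $s_t=-1$
  \State draw a uniform symbol $A_t$
  \State give the data player the input $(X_t,A_t)$ and the feedback
    $s_t\,z(J_t,A_t)$
\EndFor
\State \Return $\rbar=\frac1{TN}\sum_{t,i}r_{t,i}$ and
  $\overline w=\frac1{TN}\sum_{t,i}w_{\pi_{t,i}}$
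\end{algorithmic}
\end{algorithm}

\begin{theorem}[Batch guarantee]
\label{thm:batch}
The sizes in Algorithm~\ref{alg:main} can be chosen so that it draws
$\wtO((d+\log(1/\delta))/\alpha^2)$ samples from $P$, uses
$\poly(d,B,1/\alpha,\log(1/\delta))$ oracle calls and other operations, and
has the following property.  For each fixed $q\in\cQ$, with probability at
least $1-\delta$,
\[
  \Ov(\rbar,q\dn)\ \ge\ \Ov(P,q\dn)+(\rhobar-1)_+-13\alpha,
  \qquad\text{where }\rhobar=\int\rbar .
\]
\end{theorem}

\paragraph{Proof outline.}
The regret bound of the data player, together with the uniform estimate of
the gap, shows that $Pf_q-\tau_{t,i}-\beta_q$ is at most $O(\alpha)$ on
average over $t$ and $i$.  The model player does the same for
$\beta_q+\tau_{t,i}-\int rf_q$ plus a penalty for excess mass.  In the sum,
the transfer and the quantile level cancel, and Lemma~\ref{lem:vote} applies
to what is left.  Appendix~\ref{app:upper} gives the details.

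\subsection{The data player}
\label{sec:data}

Let $\E_t$ denote expectation given everything that precedes the draw of
$s_t$, including the output of \textsc{Balance} on round $t$.

\begin{lemma}[Regret against thresholds]
\label{lem:player}
For each fixed $q\in\cQ$, with probability at least $1-\zeta$,
\[
  \sum_{t=1}^T\E_t\bigl[s_t\,(a_q-S_{\mu_t})(X_t,J_t)\bigr]
  \le CL\log^2(2T)\sqrt{T\bigl(dL\log(eT)+\log(2/\zeta)\bigr)} .
\]
\end{lemma}

\begin{proof}
Condition on the reference sample.  The triples $U_t=(X_t,s_t,A_t)$ then
have a common distribution, and each is independent of the past.  View $\cF$
as a class of functions of $U_t$ that ignore $s_t$.  Let
\[
  W_t=s_tz(J_t,A_t)\bigl(F_q(X_t,A_t)-\E_{q'\sim\mu_t}F_{q'}(X_t,A_t)\bigr)
  \in[-2,2].
\]
Theorem~\ref{thm:hybrid}, with $d_\cF=CdL$, bounds $\sum_tW_t$ with
probability at least $1-\zeta/2$.  By Azuma's inequality,
$\sum_t(\E_tW_t-W_t)\le C\sqrt{T\log(2/\zeta)}$ with probability at least
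$1-\zeta/2$.  The symbol is drawn after $J_t$, so by
Lemma~\ref{lem:encoding} the left side of the claim equals
$L\sum_t\E_tW_t$.
\end{proof}

\subsection{The model player}
\label{sec:model}

Let $\bH$ be the $L_2$ space on the disjoint union of $[m]\times[K]$ and
$\cX\times[K]$, with inner product
\[
  \ip{y}{y'}=\frac1m\sum_{k=1}^m\sum_{j=1}^Ky(k,j)\,y'(k,j)
  +\int\sum_{j=1}^Kv_j\,y(x,j)\,y'(x,j)\,\nu(dx).
\]
We regard $a_q$ and $S_\pi$ as elements of $\bH$ by setting
$a_q(k,j)=a_q(Y_k,j)$.  Since $v_ja_q(x,j)\le q(x)$, we have
$\|a_q\|^2\le2K$.  Let $\Pi$ be the projection onto the closed convex hull
$\cK$ of $\{a_q:q\in\cQ\}$.  The \emph{gradient} of $(\mu,\pi,\tau)$ is the
vector
\[
  g(k,j)=\one\{j=\gamma(Y_k)\},\qquad g(x,j)=-\kappa(x,j)\,r(x)/v_j .
\]
Because $a_q-S_\pi$ vanishes at the levels $0$ and $K+1$, and $r(x)\le v_j$
whenever $\kappa(x,j)>0$,
\begin{equation}
  \label{eq:gradient}
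  \ip{g}{a_q-S_\pi}=\beta_q-\int rf_q+\tau\int r,
  \qquad \|g\|^2\le1+\int r\le\frac2\alpha .
\end{equation}

\begin{algorithm}[t]
\caption{$\textsc{Balance}(\mu)$: one round of the model player}
\label{alg:balance}
\begin{algorithmic}[1]
\State set $N=\lceil2K/\alpha^3\rceil$, $\eta=\alpha^2/2$, and $\tau_1=1$
\For{$i=1,\ldots,N$}
  \State find a committee $\pi_i$ with
    $\|S_{\pi_i}-\Pi(\eta\sum_{i'<i}g_{i'})\|\le\alpha^2$
    \Comment{Lemma~\ref{lem:project}}
  \State let $r_i$ be the vote of $(\pi_i,\tau_i)$ and $g_i$ the gradient of
    $(\mu,\pi_i,\tau_i)$
  \State using draws from $w_{\pi_i}$, find
    $\widehat\rho_i\in[0,1/\alpha]$ within $\alpha$ of $\rho_i=\int r_i$
  \State let $\tau_{i+1}$ be the point of $[\alpha,1]$ nearest to
    $\tau_i+\alpha^3(\widehat\rho_i-1)$
\EndFor
\State \Return $(\pi_i,\tau_i)_{i\le N}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Balancing]
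\label{lem:balance}
For any reference sample and any committee $\mu$ of $M$ returned models,
Algorithm~\ref{alg:balance} can be implemented with
$\poly(d,K,m,M,\log(1/\zeta))$ oracle calls and other operations so that,
with probability at least $1-\zeta$, for all $q\in\cQ$ and
$\tau\in[\alpha,1]$,
\[
  \frac1N\sum_{i=1}^N\Bigl(\beta_{i,q}+\tau_i-\int r_if_{i,q}
  +\tau(\rho_i-1)\Bigr)\le5\alpha .
\]
\end{lemma}

\paragraph{Proof outline.}
The inequality is the sum of two regret bounds for gradient ascent, one in
$\bH$ and one on $[\alpha,1]$, and neither depends on the dimension.  Each
projection reduces to polynomially many linear optimizations over $\cK$.
Every vector to be optimized is dominated by a mixture of models that we
already hold, so the next lemma applies.  Appendix~\ref{app:upper} carries
this out.

\begin{lemma}[Linear optimization]
\label{lem:linear}
Let $y\in\bH$ be a vector that we can evaluate, and let $w$ be a known
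convex combination of returned models with
$\sum_jv_j|y(x,j)|\le G\,w(x)$ for all $x\in\cX$.  For
$\xi,\zeta\in(0,1)$, one oracle call and
$\poly(d,K,G,1/\xi,\log(1/\zeta))$ draws from $w$ yield, with probability at
least $1-\zeta$, a model $q$ with
$\ip y{a_q}\ge\sup_{q'}\ip y{a_{q'}}-\xi$.
\end{lemma}

\begin{proof}
The integral in $\ip y{a_q}$ is the mean under $w$ of
$h_q(x)=\sum_jv_jy(x,j)a_q(x,j)/w(x)$, and $|h_q|\le G$.  Replace it by the
average over $n$ draws from $w$.  By~\eqref{eq:sauer}, the functions $h_q$
take at most $(nK+1)^d$ value vectors on $n$ points.  Symmetrization, the
finite-class bound on Rademacher averages, and McDiarmid's inequality show
that, with probability at least $1-\zeta$, the error is at most
$CG\sqrt{(d\log(nK+1)+\log(2/\zeta))/n}$ for all $q$.  Choose $n$ to make
this at most $\xi/2$.  The new objective is a finite linear combination of
values of $a_q$, which the oracle maximizes.
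\end{proof}

\subsection{From online to batch}
\label{sec:batch}

The committees depend on the reference sample in a complicated way, so we
need the gap to be estimated uniformly over them.

\begin{lemma}[Uniform estimate of the gap]
\label{lem:gap}
With probability at least $1-\zeta$, all committees $\mu$ and $\pi$, of any
size, satisfy
\[
  (P-\Phat)\Delta_{\mu,\pi}
  \le C\log(2m)\sqrt{\frac{d\log(mK+1)}m}+\sqrt{\frac{\log(1/\zeta)}{2m}} .
\]
\end{lemma}

\paragraph{Proof outline.}
Replacing a committee by $k$ random members changes the gap by about
$k^{-1/2}$.  The gaps therefore have metric entropy $\wtO(d/u^2)$ at scale
$u$, and chaining loses only a logarithm (Appendix~\ref{app:upper}).

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Run Algorithm~\ref{alg:main} with $\alpha=\varepsilon/40$ and failure
probability $\delta/2$.  Let $R=\rbar+\alpha\overline w$, and output
$\qhat=R/\int R$.  Fix a model $q$ with $\TV(P,q)\le\opt+\alpha$.  If
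$\int R\le1$ then $\qhat\ge R$, and otherwise
$\int|R-\qhat|=\rhobar+\alpha-1$.  On the event of Theorem~\ref{thm:batch},
by~\eqref{eq:round},
\[
  \Ov(\qhat,q)\ge\Ov(\rbar,q\dn)-(\rhobar-1)_+-\alpha
  \ge\Ov(P,q\dn)-14\alpha\ge\Ov(P,q)-16\alpha .
\]
Thus $\TV(\qhat,q)\le\TV(P,q)+16\alpha$, and the triangle inequality gives
$\TV(P,\qhat)\le2\,\opt+18\alpha$.
\end{proof}

\begin{remark}[Representation of the output]
\label{rem:output}
The function $R$ can be evaluated from the stored committees and quantile
levels.  By Lemma~\ref{lem:vote},
$\alpha\overline w\le R\le(2/\alpha)\overline w$.  Rejection sampling from
the mixture $\overline w$ therefore produces an exact draw from $\qhat$ in
at most $2/\alpha^2$ trials on average.  Draws from $\overline w$ also
estimate $\int R$ to any inverse-polynomial relative accuracy in polynomial
time.
\end{remark}

\section{Making the estimate proper}
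\label{sec:proper}

One more oracle call turns $\rbar$ into a model, because the overlap of a
known function with $q\dn$ is linear in $a_q$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Keep the run and the model $q$ from part~(a).  Define $y\in\bH$ by
$y(k,j)=0$ on $[m]\times[K]$ and
\[
  v_j\,y(x,j)=\min\{\rbar(x),v_j\}-\min\{\rbar(x),v_{j-1}\}.
\]
The sum over $j$ telescopes, so $\ip y{a_{q'}}=\Ov(\rbar,(q')\dn)$ for every
model $q'$, and $\sum_jv_j|y(x,j)|\le\rbar(x)\le\overline w(x)/\alpha$.  With
probability at least $1-\delta/2$, Lemma~\ref{lem:linear} returns a model
$\qtil$ with $\Ov(\rbar,\qtil)\ge\Ov(\rbar,q\dn)-\alpha$.  Pointwise,
$\min\{\qtil,q\}\ge\min\{\rbar,\qtil\}+\min\{\rbar,q\}-\rbar$.  Integrating,
and then using Theorem~\ref{thm:batch} and~\eqref{eq:round},
\begin{align*}
  \Ov(\qtil,q)&\ge2\,\Ov(\rbar,q\dn)-\alpha-\rhobar\\
  &\ge2\,\Ov(P,q)-31\alpha+2(\rhobar-1)_+-\rhobar
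  \ \ge\ 2\,\Ov(P,q)-31\alpha-1 .
\end{align*}
Hence $\TV(\qtil,q)\le2\,\TV(P,q)+31\alpha$, and
$\TV(P,\qtil)\le3\,\opt+34\alpha$.  The two parts fail with total
probability at most $\delta$.
\end{proof}

\section{The choice of oracle}
\label{sec:oracle}

\paragraph{Proof outline of Lemma~\ref{lem:mle}.}
The class consists of a hidden good model, the uniform distribution, and all
distributions on at most $d$ points.  A likelihood query on few points is
answered by overfitting them.  A query on many points almost certainly
contains a contaminated one, which vetoes the good model.  The learner
therefore never meets that model.  Appendix~\ref{app:mle} makes this precise.

\medskip
Weighted ERM is a sum of bounded terms, so no point has a veto.  For classes
with a recursive structure it can be solved by dynamic programming.

\begin{proof}[Proof of Corollary~\ref{cor:hist}]
Take $\nu$ uniform and $B=bD$.  Let $\cQ$ consist of the dyadic histograms
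with at most $k$ cells whose cell masses are multiples of $1/n$, where
$n=\lceil6k/\varepsilon\rceil$.  Rounding the masses raises $\opt$ by at most
$k/n\le\varepsilon/6$, and $\log_2|\cQ|=O(k\log(2Dn))$.  It suffices to
apply Theorem~\ref{thm:main} to $\cQ$ with accuracy $\varepsilon/2$ and to
implement the oracle.

For each dyadic box, each budget of at most $k$ cells, and each mass in
$\{0,1/n,\ldots,1\}$, compute the best contribution of the query points in
the box.  Either the box is a cell, which fixes the density on it, or it is
halved along one of $D$ coordinates, and the budget and the mass are divided
between the halves.  A box without query points contributes $0$ and can be
left as one cell.  Each query point lies in $(b+1)^D$ dyadic boxes, which
gives the running time.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The optimal guarantees for agnostic density estimation do not require a
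comparison of all models.  It is enough to fit one model at a time to
weighted data.  As in multi-group learning, the hybrid learner keeps the
sample size optimal although the vote is discontinuous.  The second player
extends its reach to a payoff that involves the learner's own, changing
distribution.

The result is a reduction, and it has the limits of one.  Weighted ERM is
hard for many classes, and our polynomial has a large degree, which we did
not try to reduce.  The sample size carries logarithmic factors, including a
power of $\log B$, that the enumerating algorithms avoid.  It would be
interesting to remove them, to tolerate an adversary who corrupts the sample
after seeing it, and to treat models that can be evaluated but not sampled.

\appendix

\section{Proofs for Section~\ref{sec:upper}}
\label{app:upper}

\begin{lemma}[Projection]
\label{lem:project}
Step~3 of Algorithm~\ref{alg:balance} can be carried out, with failure
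probability at most $\zeta$, using $\poly(d,K,m,M,\log(1/\zeta))$ oracle
calls and other operations.  The committee has $\poly(K)$ members.
\end{lemma}

\begin{proof}
Let $y=\eta\sum_{i'<i}g_{i'}$ and $\Phi(u)=\frac12\|u-y\|^2$.  Start from
$u_0=a_{q_0}$, for any returned model $q_0$.  For $s=1,\ldots,n$, use
Lemma~\ref{lem:linear} to find a model $q_s$ that maximizes
$\ip{y-u_{s-1}}{a_q}$ up to $\xi=\alpha^4/4$, and set
$u_s=(1-\frac1s)u_{s-1}+\frac1sa_{q_s}$.  Then $u_n=S_\pi$ for the committee
$\pi$ of $q_1,\ldots,q_n$.

The lemma applies with a polynomial $G$.  Indeed, $u_{s-1}=S_{\pi'}$ for a
committee $\pi'$ of returned models, and by Lemma~\ref{lem:vote},
\[
  \sum_jv_j\bigl|(y-u_{s-1})(x,j)\bigr|
  \le\eta\sum_{i'<i}r_{i'}(x)+Kw_{\pi'}(x)
  \le\frac\eta\alpha\sum_{i'<i}w_{\pi_{i'}}(x)+Kw_{\pi'}(x).
\]
The right side is $G$ times a known mixture, with $G\le N+K$.

Let $e_s=\Phi(u_s)-\Phi(\Pi y)$.  By the choice of $q_s$ and the convexity of
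$\Phi$,
\[
  \ip{y-u_{s-1}}{a_{q_s}-u_{s-1}}
  \ge\ip{y-u_{s-1}}{\Pi y-u_{s-1}}-\xi\ge e_{s-1}-\xi .
\]
The elements of $\cK$ are nonnegative and have squared norm at most $2K$, so
$\|a_{q_s}-u_{s-1}\|^2\le4K$.  Expanding the square gives
$e_s\le(1-\frac1s)e_{s-1}+\xi/s+2K/s^2$.  Multiplying by $s$ and summing,
$e_n\le\xi+2K(1+\log n)/n$.  Since $1/\alpha\le K$, this is at most
$\alpha^4/2$ for some $n=\poly(K)$.  Finally, $\Phi$ is $1$-strongly convex
and $\Pi y$ minimizes it over $\cK$, so
$\|u_n-\Pi y\|^2\le2e_n\le\alpha^4$.  Each use of Lemma~\ref{lem:linear} is
given failure probability $\zeta/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Lemma~\ref{lem:project} implements step~3.  For step~5, $\rho_i$ is the mean
under $w_{\pi_i}$ of $r_i/w_{\pi_i}\in[0,1/\alpha]$.  By Hoeffding's
inequality, an average over $C\alpha^{-4}\log(4N/\zeta)$ draws is accurate
enough.  Give each of these $2N$ steps failure probability $\zeta/(2N)$, and
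suppose that all succeed.

\emph{The committees.}  The point $u_i^*=\Pi(\eta\sum_{i'<i}g_{i'})$
maximizes $\sum_{i'<i}\ip{g_{i'}}u-\|u\|^2/(2\eta)$ over $u\in\cK$.  The
be-the-leader inequality \citep[Lemma~2.3]{shalev} gives
$\sum_i\ip{g_i}{a_q-u_{i+1}^*}\le\|a_q\|^2/(2\eta)$.  Projections are
nonexpansive, so $\|u_{i+1}^*-S_{\pi_i}\|\le\eta\|g_i\|+\alpha^2$.
By~\eqref{eq:gradient},
\begin{equation}
  \label{eq:regret-pi}
  \frac1N\sum_i\Bigl(\beta_{i,q}-\int r_if_{i,q}+\tau_i\rho_i\Bigr)
  \le\frac K{\eta N}+\frac{2\eta}\alpha+\alpha^2\sqrt{2/\alpha}\le3\alpha .
\end{equation}

\emph{The quantile levels.}  Since $|\widehat\rho_i-1|\le1/\alpha$, for every
$\tau\in[\alpha,1]$,
\[
  (\tau_{i+1}-\tau)^2\le(\tau_i-\tau)^2
  -2\alpha^3(\tau-\tau_i)(\widehat\rho_i-1)+\alpha^4 .
\]
Summing, and using $N\ge\alpha^{-4}$, gives
$\sum_i(\tau-\tau_i)(\widehat\rho_i-1)\le1/(2\alpha^3)+\alpha N/2\le\alpha N$.
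Therefore $\frac1N\sum_i(\tau-\tau_i)(\rho_i-1)\le2\alpha$.  Adding this
to~\eqref{eq:regret-pi} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
We cover the gaps by Maurey's sampling argument \citep{pisier}.  Fix the
reference sample and a committee $\mu$, and let $\mu'$ consist of $k$
independent draws from $\mu$.  Let
$e_\mu(x)=\max_j|S_\mu(x,j)-S_{\mu'}(x,j)|$.  At each $x$, this is the
Kolmogorov distance between the law of $j_q(x)$ and its empirical version.
The Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart} gives
$\Pr\{e_\mu(x)^2>s\}\le2e^{-2ks}$, so $\E\,e_\mu(x)^2\le1/k$.  Hence some
$\mu'$ has $\Phat e_\mu^2\le1/k$.  Choose $\pi'$ for $\pi$ in the same way.

Since $|\Delta_{\mu,\pi}-\Delta_{\mu',\pi'}|\le e_\mu+e_\pi$, the two gaps
are within $2/\sqrt k$ in $L_2(\Phat)$.  By~\eqref{eq:sauer}, the functions
$\Delta_{\mu',\pi'}$ take at most $(mK+1)^{2dk}$ value vectors on the
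sample.  The covering numbers of the class of gaps in $L_2(\Phat)$ thus
satisfy $\log\mathcal N(u)\le Cd\log(mK+1)/u^2$ for $u\le1$.

By the truncated form of Dudley's bound \citep{sst}, the empirical
Rademacher average of a class of $[0,1]$-valued functions is at most
\[
  4u_0+\frac{12}{\sqrt m}\int_{u_0}^1\sqrt{\log\mathcal N(u)}\,du
\]
for every $u_0\in(0,1]$.  With $u_0=m^{-1/2}$, this is at most
$C\log(2m)\sqrt{d\log(mK+1)/m}$.  Symmetrization bounds
$\E\sup_{\mu,\pi}(P-\Phat)\Delta_{\mu,\pi}$ by twice this quantity, and
McDiarmid's inequality gives the deviation term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
\emph{Sizes.}  Take $\zeta=\delta/4$ in Lemmas~\ref{lem:player}
and~\ref{lem:gap}.  Let $T$ and $m$ be the least positive integers that make
their bounds at most $\alpha T$ and $\alpha$, respectively.  Since
$L=O(\log(2B/\alpha))$, both are $\wtO((d+\log(1/\delta))/\alpha^2)$, and
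the algorithm draws at most $m+T$ samples from $P$.  Run each call of
\textsc{Balance} with failure probability $\delta/(4T)$, and let
$M=\lceil\alpha^{-2}\log(8KT/(\alpha\delta))\rceil$.  The total cost is
polynomial by Lemma~\ref{lem:balance}.

\emph{The drawn committees.}  Let
$e_t(x)=\max_j|S_{\mu_t}(x,j)-S_{\muhat_t}(x,j)|$, and let
$P'=(P+\Phat)/2$, which is the law of $X_t$ under $\E_t$.  Condition on
everything before round $t$.  For each $x$, Hoeffding's inequality gives
$\Pr\{e_t(x)>\alpha\}\le2Ke^{-2M\alpha^2}\le\alpha\delta/(4T)$.  By Fubini's
theorem and Markov's inequality, $P'\{e_t>\alpha\}\le\alpha$ except with
probability $\delta/(4T)$.  So with probability at least $1-\delta/4$, we
have $P'e_t\le2\alpha$ for all $t$.

From now on, assume this event and those of Lemmas~\ref{lem:player},
\ref{lem:balance}, and~\ref{lem:gap}.  Together they have probability at
least $1-\delta$.  Replacing $\mu_t$ by $\muhat_t$ in Lemma~\ref{lem:player}
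gives
\begin{equation}
  \label{eq:data}
  \frac1T\sum_t\E_t\bigl[s_t\,(a_q-S_{\muhat_t})(X_t,J_t)\bigr]\le3\alpha .
\end{equation}

\emph{The transfer pays for the gap.}  Fix $t$ and $i$, drop these indices,
and write $\Delta=\Delta_{\muhat,\pi}$.  By the definitions of $\kappa$,
$\Delta$, and $\gamma$, at every $x$,
\[
  \sum_j\kappa(x,j)S_{\muhat}(x,j)\le\tau+\Delta(x),\qquad
  S_{\muhat}(x,\gamma(x))=S_\pi(x,\gamma(x))+\Delta(x).
\]
Given the index $i$ and the sign $s_t=+1$, the quantity inside $\E_t$
in~\eqref{eq:data} therefore has mean at least $Pf_q-\tau-P\Delta$.  Given
$i$ and $s_t=-1$, it has mean exactly $-\beta_q+\Phat\Delta$.  Each sign has
probability $1/2$, and $(P-\Phat)\Delta\le\alpha$.  Thus~\eqref{eq:data}
implies
\[
  \frac1{TN}\sum_{t,i}\bigl(Pf_{t,i,q}-\tau_{t,i}-\beta_{t,i,q}\bigr)
  \le7\alpha .
\]

\emph{Adding the two players.}  Average the bound of Lemma~\ref{lem:balance}
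over $t$ and add it to the last display.  For every $\tau\in[\alpha,1]$,
\[
  \frac1{TN}\sum_{t,i}\Bigl(Pf_{t,i,q}-\int r_{t,i}f_{t,i,q}\Bigr)
  +\tau(\rhobar-1)\le12\alpha .
\]
By Lemma~\ref{lem:vote} and the concavity of the overlap, the first term is
at least $\Ov(P,q\dn)-\Ov(\rbar,q\dn)$.  Take $\tau=1$ if $\rhobar\ge1$ and
$\tau=\alpha$ otherwise.  In both cases
$\tau(\rhobar-1)\ge(\rhobar-1)_+-\alpha$, which proves the theorem.
\end{proof}

\section{Proof of Lemma~\ref{lem:mle}}
\label{app:mle}

\begin{proof}
Let $k=\lceil100c\rceil$, $\lambda=1/k$, $n=km^2$, and $\cX=[n]\times[k]$,
with $\nu$ uniform.  For $\theta\in[k]^n$, let $q_\theta$ be uniform on
$E_\theta=\{(i,\theta_i):i\in[n]\}$.  Let $\cQ_\theta$ consist of
$q_\theta$, $\nu$, and all distributions supported on at most $d$ points.
The last of these families has pseudo-dimension at most $d$, and adding one
function raises a VC dimension by at most one.  Let
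$P_\theta=(1-\lambda)q_\theta+\lambda\nu$, so that $c\cdot\opt\le1/100$.  We
draw $\theta$ uniformly and show that the learner fails with probability
more than $1/2$.

Consider a simulated oracle that ignores $\theta$.  On a query with at most
$d$ distinct points, it returns the normalized weights, which maximize the
likelihood among all distributions.  On any other query it returns $\nu$.
For such a query, the distributions with small support have likelihood zero,
and so does $q_\theta$ unless all the points lie in $E_\theta$.  The
simulated answer is therefore the unique correct one, unless the query has
more than $d$ distinct points and all of them lie in $E_\theta$.

Run the learner with the simulated oracle.  With probability at least
$1-m^2/n=1-\lambda$, the samples have distinct first coordinates.  Condition
on such samples and on the learner's randomness.  This fixes all its queries
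and its output $\qhat$.  The coordinates $\theta_i$ remain independent.  An
unobserved coordinate is uniform, and an observed one takes each value with
probability at most $1-\lambda+\lambda^2$.  In both cases, no value has
probability above $1-\lambda/2$.  A fixed set of more than $d$ points thus
lies in $E_\theta$ with probability at most
$e^{-\lambda d/2}\le e^{-d/(202c)}$.  By a union bound over the queries, the
simulated run and the real run differ with probability at most $1/10$.

Let $E'$ be the part of $E_\theta$ with unobserved first coordinate.  Then
\[
  \Ov(P_\theta,\qhat)\le P_\theta(\cX\setminus E')+\qhat(E')
  \le\lambda+m/n+\qhat(E'),
\]
and $\qhat(E')$ has mean at most $1/k$.  The overlap therefore has mean at
most $3\lambda\le0.03$.  By Markov's inequality, it is at least $1/2$ with
probability at most $0.06$.  Altogether, with probability at least
$1-0.01-0.1-0.06$, the real run outputs a distribution with
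$\TV(P_\theta,\qhat)>1/2>c\cdot\opt+1/4$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Aamand et~al.(2026)]{aamand}
A.~Aamand, M.~Aliakbarpour, J.~Y. Chen, S.~Silwal, R.~Stevens, and L.-Y. Zou.
A good way to find good hypotheses. arXiv:2612.03066, 2026.

\bibitem[Aliakbarpour et~al.(2024)]{abs}
M.~Aliakbarpour, M.~Bun, and A.~Smith.
Optimal hypothesis selection in (almost) linear time. In \emph{NeurIPS}, 2024.

\bibitem[Alon et~al.(1999)]{ams}
N.~Alon, Y.~Matias, and M.~Szegedy.
The space complexity of approximating the frequency moments.
\emph{Journal of Computer and System Sciences}, 58, 1999.

\bibitem[Baraud et~al.(2017)]{bbs}
Y.~Baraud, L.~Birg\'e, and M.~Sart.
A new method for estimation and model selection: $\rho$-estimation.
\emph{Inventiones Mathematicae}, 207, 2017.

\bibitem[Blanc(2026)]{blanc}
G.~Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

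\bibitem[Bousquet et~al.(2019)]{bkm}
O.~Bousquet, D.~Kane, and S.~Moran.
The optimal approximation factor in density estimation. In \emph{COLT}, 2019.

\bibitem[Bousquet et~al.(2021)]{bbekm}
O.~Bousquet, M.~Braverman, K.~Efremenko, G.~Kol, and S.~Moran.
Statistically near-optimal hypothesis selection. In \emph{FOCS}, 2021.

\bibitem[Buzaglo and Hazan(2026)]{buzaglo}
G.~Buzaglo and E.~Hazan.
Oracle-efficient online classification with stochastic inputs and
adversarial outputs. arXiv:2609.33760, 2026.

\bibitem[Canonne(2020)]{canonne}
C.~L. Canonne. A short note on learning discrete distributions.
arXiv:2002.11457, 2020.

\bibitem[Chan et~al.(2014)]{chan}
S.-O. Chan, I.~Diakonikolas, R.~A. Servedio, and X.~Sun.
Near-optimal density estimation in near-linear time using variable-width
histograms. In \emph{NeurIPS}, 2014.

\bibitem[Cormode and Muthukrishnan(2005)]{cormode}
G.~Cormode and S.~Muthukrishnan.
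An improved data stream summary: the count-min sketch and its applications.
\emph{Journal of Algorithms}, 55, 2005.

\bibitem[Deng et~al.(2024)]{deng}
S.~Deng, D.~Hsu, and J.~Liu.
Group-wise oracle-efficient algorithms for online multi-group learning.
In \emph{NeurIPS}, 2024.

\bibitem[Devroye and Lugosi(2001)]{devroye}
L.~Devroye and G.~Lugosi.
\emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem[Diakonikolas et~al.(2018)]{dls}
I.~Diakonikolas, J.~Li, and L.~Schmidt.
Fast and sample near-optimal algorithms for learning multidimensional
histograms. In \emph{COLT}, 2018.

\bibitem[Frank and Wolfe(1956)]{frankwolfe}
M.~Frank and P.~Wolfe. An algorithm for quadratic programming.
\emph{Naval Research Logistics Quarterly}, 3, 1956.

\bibitem[Guignard and Kim(1987)]{guignard}
M.~Guignard and S.~Kim.
Lagrangean decomposition: a model yielding stronger Lagrangean bounds.
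\emph{Mathematical Programming}, 39, 1987.

\bibitem[Hao et~al.(2022)]{hao}
Y.~Hao, A.~Jain, A.~Orlitsky, and V.~Ravindrakumar.
TURF: two-factor, universal, robust, fast distribution learning algorithm.
In \emph{ICML}, 2022.

\bibitem[Hazan and Koren(2016)]{hazankoren}
E.~Hazan and T.~Koren.
The computational power of optimization in online learning.
In \emph{STOC}, 2016.

\bibitem[Kakade et~al.(2009)]{kkl}
S.~M. Kakade, A.~T. Kalai, and K.~Ligett.
Playing games with approximation algorithms.
\emph{SIAM Journal on Computing}, 39, 2009.

\bibitem[Kale et~al.(2026)]{kst}
S.~Kale, A.~Shaeiri, and K.~Talwar.
Statistically optimal and near linear time hypothesis selection.
arXiv:2611.30003, 2026.

\bibitem[Klivans et~al.(2026)]{klivans}
A.~R. Klivans, K.~Stavropoulos, S.~Tikhonov, and A.~Vasilyan.
Efficient robust learning at the information-theoretic limit.
arXiv:2609.17655, 2026.

\bibitem[Lazaric and Munos(2012)]{lazaric}
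A.~Lazaric and R.~Munos.
Learning with stochastic inputs and adversarial outputs.
\emph{Journal of Computer and System Sciences}, 78, 2012.

\bibitem[Massart(1990)]{massart}
P.~Massart.
The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\emph{Annals of Probability}, 18, 1990.

\bibitem[Okoroafor(2026a)]{okoA}
P.~Okoroafor.
The sample complexity of multicalibration with an ERM oracle.
arXiv:2610.14363, 2026.

\bibitem[Okoroafor(2026b)]{okoB}
P.~Okoroafor.
Sample-optimal multi-group learning with an ERM oracle.
arXiv:2610.15916, 2026.

\bibitem[Pisier(1981)]{pisier}
G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle}, 1981.

\bibitem[Rohatgi et~al.(2025)]{rohatgi}
D.~Rohatgi, A.~Block, A.~Huang, A.~Krishnamurthy, and D.~J. Foster.
Computational-statistical tradeoffs at the next-token prediction barrier:
autoregressive and imitation learning under misspecification.
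arXiv:2502.12465, 2025.

\bibitem[Shalev-Shwartz(2012)]{shalev}
S.~Shalev-Shwartz. Online learning and online convex optimization.
\emph{Foundations and Trends in Machine Learning}, 4, 2012.

\bibitem[Srebro et~al.(2010)]{sst}
N.~Srebro, K.~Sridharan, and A.~Tewari.
Smoothness, low noise and fast rates. In \emph{NeurIPS}, 2010.

\bibitem[Yatracos(1985)]{yatracos}
Y.~G. Yatracos.
Rates of convergence of minimum distance estimators and Kolmogorov's entropy.
\emph{Annals of Statistics}, 13, 1985.

\bibitem[Zou(2026)]{zou}
L.-Y. Zou. Hypothesis selection via weighted medians. arXiv:2610.20375, 2026.

\end{thebibliography}

\end{document}
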